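# The Effective Number of Labels in Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Label Distribution Learning (LDL), a model predicts the optimal label whenever its fitting error is small relative to the label distribution margin. Every symmetric norm gives a guarantee of this kind, and we ask how many examples are needed to learn under each one. We assume that some linear model with $q$ features and $m$ labels meets the guarantee on almost every instance, and study the worst-case sample complexity of classification. Learning from optimal labels alone takes order $mq/\epsilon$ examples to reach error $\epsilon$. With label distributions, $m$ is replaced by an explicit **effective number of labels**, which is tight up to logarithmic factors in $m$ when $q\ge m$. For $\ell_p$ norms with $1\le p<\infty$, we obtain the sample complexity up to constants depending only on $p$. At the largest admissible radius, the $\ell_1$ norm needs order $q/\epsilon$ examples, whereas every differentiable norm needs order $mq/\epsilon$. A relative slack $\gamma\le 1/2$ gives $\min\{m,\gamma^{1-p}\}$ effective labels for $p\le2$, and two further regimes appear for $p>2$.

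## 1. Introduction

LDL (Geng, 2016) annotates each instance with a distribution over labels. In classification, only the label with the highest degree has to be predicted. Wang & Geng (2021) linked the two tasks through the **label distribution margin** $\alpha$, the gap between the two highest degrees. Their Theorem 1 shows that an $\ell_1$ fitting error below $\alpha$ forces a correct prediction, and their Label Distribution Learning Machine is built on this observation.

The choice of $\ell_1$ looks incidental. An $\ell_2$ error below $\alpha/\sqrt2$ also forces a correct prediction, and each symmetric norm has a critical radius of its own. On a single instance, all these conditions certify the same thing. We ask whether they are also alike for learning:

> If some linear model fits the label distributions to within the margin, how many examples are needed to classify well, and how does the answer depend on the norm?

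They are far from alike. Measure errors in units of $\alpha/2$, so that a mistake requires two errors of total size at least 2. With $m=100$, consider the error vectors
$$(0.99,\,0.99,\,0,\dots,0)\qquad\text{and}\qquad(0.99,\,0.99,\,0.01,\dots,0.01).$$
Both pass the $\ell_2$ test, but only the first passes the $\ell_1$ test. In the second, the prediction is correct by $0.02$, and the other 98 degrees carry errors of about that size. Such errors can hide exactly the information that would decide other instances. We show that the sample complexity is governed by the number of labels on which this can happen.

Our contributions are as follows. All sample complexities are worst-case and assume that a fitting linear model exists.

1. We define the effective number of labels $\kappa$ of a symmetric convex fitting condition. Up to logarithmic factors in $m$, order $q\kappa/\epsilon$ examples suffice, and they are necessary when $q\ge m$ (Theorem 1).
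2. At the critical radius of a differentiable norm, label distributions save only a constant factor over optimal labels (Theorem 2).
3. For $\ell_p$ norms, we give matching upper and lower bounds with no logarithmic gap, jointly in $q$, $m$, the slack, the error and the confidence (Theorem 3).

Section 2 discusses earlier work, and Section 3 introduces the model and two learners. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The appendices contain the proofs.

## 2. Related Work

Our question touches two lines of research: generalization with label distributions, and regression with many outputs.

Wang & Geng (2019) bounded the excess classification error by the expected $\ell_1$ error. Wang & Geng (2021) proved $O(m/\sqrt n)$ bounds for norm-bounded linear models. Maurer (2016) and Lei et al. (2019) give bounds with milder dependence on $m$, while Schliserman & Koren (2024) show that empirical risk minimization with convex Lipschitz losses can need a sample size linear in the number of outputs. These results constrain the weights and the scale of the loss. We instead fix the number of features and allow arbitrary weights and margins.

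In that setting, learning from optimal labels takes about $mq/\epsilon$ examples (Daniely et al., 2012; Daniely & Shalev-Shwartz, 2014). At the other extreme, Phuong & Lampert (2019) showed that $q$ generic examples with exact soft labels identify a binary linear teacher. We determine what happens between these extremes, when the fit is only approximate.

The closest work on regression is that of Woodruff & Yasuda (2024), whose coresets for multiple $\ell_p$ regression have size independent of $m$. Their weak coresets of relative accuracy $\gamma$ have size $\tilde O(q/\gamma^2)$ for $p=1$, $\tilde O(q/\gamma)$ for $1<p<2$, and $\tilde O(q^{p/2}\gamma^{1-p})$ for $p>2$. They preserve a summed loss, which does not make the probability of a wrong label small. The last expression reappears, without logarithms, in one regime of Theorem 3. Our dependence on $\gamma$ for $p<2$, and our intermediate regime for $p>2$, have no counterpart in these bounds.

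Our proofs borrow several tools.

- Random compression of the label space goes back to output codes (Langford & Beygelzimer, 2005; Hsu et al., 2009). We use CountSketch (Charikar et al., 2002) in the analysis only, with the averaging argument of Schapire et al. (1998).
- The voting scheme is due to Hanneke (2016), and the stable compression argument to Bousquet et al. (2020).
- Our exchange argument is modeled on Bădoiu & Clarkson (2008) and Madan et al. (2019). It uses the smoothing of $|t|^p$ from Bubeck et al. (2018).
- Our lower bound combines two known devices: placing labels on a circle (Daniely et al., 2012) and hiding misspecification with nearly orthogonal vectors (Du et al., 2020).

## 3. The Approach

### 3.1. Notations

Throughout, $q\ge3$, $m\ge2$, $0<\epsilon\le1/8$ and $0<\delta\le1/100$. Logarithms are natural, and we make the usual measurability assumptions.

An example is a pair $z=(x,D)$, where $x\in\mathbb R^q$ and $D$ is a probability vector on $[m]$ with a unique largest entry. The index $y$ of that entry is the optimal label, and $\alpha=D_y-\max_{j\ne y}D_j$ is the margin. Examples are drawn independently from an unknown distribution $P$.

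A model $W=[w_1,\dots,w_m]\in\mathbb R^{q\times m}$ **errs** on $z$ if $w_j\cdot x\ge w_y\cdot x$ for some $j\ne y$. Let $R(W)$ be the probability of this event. The **residual** of $W$ is
$$e(W,z)=\tfrac{2}{\alpha}\,(W^\top x-D).$$
Since $D_y-D_j\ge\alpha$ for $j\neq y$,
$$W\text{ errs on }z\quad\Longrightarrow\quad e_j-e_y\ge2\ \text{ for some }j\ne y.\tag{1}$$

### 3.2. Tolerances and the Effective Number of Labels

**Definition 1.** *A **tolerance** is a nonempty convex set $K\subset\mathbb R^m$ that is invariant under permutations and sign changes of the coordinates and does not contain $e^\circ=(1,1,0,\dots,0)$. A model $W$ **fits** $z$ if $e(W,z)\in K$.*

Let $|e|_{(1)}\ge|e|_{(2)}\ge\cdots$ be the sorted absolute entries of $e$, and put
$$\tau(e)=2-|e|_{(1)}-|e|_{(2)}.$$
Shrinking the entries of a vector in absolute value keeps it in $K$. Averaging the two largest entries of $e\in K$ shows that
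$$\big(1-\tau(e)/2,\ 1-\tau(e)/2,\ |e|_{(3)},\dots,|e|_{(m)}\big)\in K.\tag{2}$$
Hence $\tau>0$ on $K$, and by (1) a model never errs on an example that it fits. Conversely, a symmetric set containing $e^\circ$ permits a tie between the top two labels. Tolerances are therefore exactly the symmetric convex conditions that certify the optimal label.

The main examples are
$$K_{p,\gamma}=\{e:\|e\|_p^p<2(1-\gamma)\},\qquad 1\le p<\infty,\quad 0\le\gamma\le\tfrac12 .$$
We call $\gamma$ the **slack**. The set $K_{1,0}$ is the condition of Wang & Geng (2021, Theorem 1), made strict to exclude ties.

We say that $P$ is **$K$-realizable** if some $W^*$ fits almost every example. The **sample complexity** $n_K$ is the least $n$ for which some learner, given $n$ examples from any $K$-realizable $P$, outputs with probability at least $1-\delta$ a classifier that misses $y$ with probability at most $\epsilon$. The learner knows $K$, and its output need not be linear. We write
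$$\mathcal N(d)=\frac{d+\log(1/\delta)}{\epsilon}.$$

**Definition 2.** *The **effective number of labels** of $K$ is*
$$\kappa(K)=1+\sup_{e\in K}\ \sum_{j=1}^m\min\Big\{1,\ \frac{e_j^2}{\tau(e)^2}\Big\}.$$

A label counts fully if its error is at least $\tau(e)$, and fractionally otherwise. Clearly $1\le\kappa(K)\le m+1$.

### 3.3. Two Learners

**Voting.** Let $|S|$ be a power of 4, and let $U$ be a further set of examples. Define a list of models $\mathrm{Vote}(S;U)$ recursively.

1. If $|S|=1$, return one model that fits $S\cup U$, chosen by a fixed rule.
2. Otherwise, split $S$ into equal consecutive parts $S_0,S_1,S_2,S_3$. For $i=1,2,3$, branch $i$ is $\mathrm{Vote}(S_0;\,U\cup\bigcup_{j\in\{1,2,3\}\setminus\{i\}}S_j)$. Return the concatenation of the three branches.

The learner predicts by plurality over $\mathrm{Vote}(S;\emptyset)$. It solves at most $|S|$ convex feasibility problems.

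**Selection.** Fix an integer $M$, and assign to each $M$-tuple $S$ of examples a score $\Psi(S)$ and a model $W_S$. The learner finds the highest-scoring $M$-tuple from its sample, with repetitions allowed, and outputs $W_S$. Ties are broken lexicographically by index. For $p>2$, our score is the optimal regression loss on $S$ plus a log-determinant, so it favors tuples that are both hard to fit and well spread.

## 4. Theoretical Analysis

### 4.1. General Tolerances

We first record the cost of ignoring most of the label distribution. The following is a variant of the known multi-class bounds.

**Proposition 1.** *For every tolerance, $O(\mathcal N(mq))$ examples suffice for a learner that sees only $(x,y)$. A learner that sees only $x$, the two highest labels and their degrees needs $\Omega(\mathcal N(mq))$ examples, even when $D=W^{*\top}x$ exactly.*

Any saving must thus come from the degrees of labels that are neither optimal nor sub-optimal. The next theorem measures that saving.

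**Theorem 1.** *For every tolerance $K$, with $\kappa=\kappa(K)$,*
$$n_K=O\big(\mathcal N(q\kappa\log^2m)\big),$$
*and the voting learner attains this bound. If $q\ge m$, then also*
$$n_K=\Omega\big(\mathcal N(q\kappa/\log^2m)\big).$$
*The implied constants are absolute.*

For $q\ge m$, then, the problem is as hard as ordinary classification with $\kappa$ labels, up to logarithms. For many natural norms nothing is saved at all.

**Theorem 2.** *Let $\|\cdot\|$ be a norm that is invariant under permutations and sign changes and is differentiable at $e^\circ$. For $K=\{e:\|e\|<\|e^\circ\|\}$, we have $n_K=\Theta(\mathcal N(mq))$, with absolute constants.*

A differentiable norm does not charge, to first order, for small errors on the remaining labels. A norm must therefore have a corner at $e^\circ$, as $\ell_1$ does, for label distributions to help at its critical radius.

### 4.2. The $\ell_p$ Tolerances

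Put $\Gamma=\gamma^{1-p}$. By convention, $\Gamma=1$ if $p=1$, and $\Gamma=\infty$ if $p>1$ and $\gamma=0$.

**Theorem 3.** *Let $1\le p<\infty$, $0\le\gamma\le1/2$ and $K=K_{p,\gamma}$. Then $n_K=\Theta(\mathcal N(q\,m_{\rm eff}))$, where*
$$m_{\rm eff}=\begin{cases}\min\{m,\ \Gamma\}, & 1\le p\le2,\\[3pt] \min\{m,\ \ m^{1-2/p}\,\Gamma^{2/p},\ \ q^{p/2-1}\,\Gamma\}, & p>2.\end{cases}$$
*The implied constants are absolute for $p\le2$ and depend only on $p$ for $p>2$.*

No relation between $q$ and $m$ is needed here. Fix $\gamma>0$ and let $m$ grow. For $p\le2$, the sample complexity stays linear in $q$ and bounded in $m$. For $p>2$, it grows like $qm^{1-2/p}$ until $m$ reaches order $q^{p/2}$, and then stops growing. Among the $\ell_p$ norms, only $\ell_1$ remains free of $m$ when the slack vanishes.

## 5. Examples

Our results are theoretical, and we report no experiments. Table 1 evaluates them for some common distances.

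*Table 1. The sample complexity is $\Theta(\mathcal N(d))$. Here $E=W^{*\top}x-D$.*

| Condition on almost every example | $d$ |
|---|---|
| $\Vert E\Vert_1<\alpha$ | $q$ |
| $\Vert E\Vert_p<2^{1/p-1}\alpha$, with $1<p<\infty$ | $mq$ |
| $\Vert E\Vert_2^2<(1-\gamma)\alpha^2/2$, with $0<\gamma\le1/2$ | $q\min\{m,1/\gamma\}$ |
| $\Vert E\Vert_4<\alpha/2$ | $q\min\{\sqrt m,q\}$ |
| $\Vert E\Vert_\infty\le\alpha/4$ | $mq$ |

The second row follows from Theorem 2. The last follows from Proposition 1 and Lemma 7 below, with $k=1$ and $t=1/2$. The other rows follow from Theorem 3.

## 6. Conclusion

Fitting conditions that certify the same label can differ by a factor of $m$ in sample complexity. We identified the quantity responsible and determined the sample complexity for all $\ell_p$ norms with finite $p$.

The results have limitations. They concern linear models and are worst-case, and the hard instances have margins that shrink with $m$. Some constants are very large, and the selection learner uses exhaustive search. For general tolerances, we leave open the logarithmic gap in Theorem 1 and the case $q<m$.

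## A. Upper Bounds by Voting

In this appendix, $C$ denotes an absolute constant, and the lemmas hold for all $\delta\in(0,1)$. We use three standard facts.

- **(F1)** A binary class of VC dimension at most $d$ has Rademacher complexity at most $C\sqrt{d/n}$ (Vershynin, 2018, Section 8.3).
- **(F2)** Let a $[0,1]$-valued class have Rademacher complexity $\mathfrak R$. With probability at least $1-\delta$, every mean exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\log(1/\delta)/2n}$. Composition with an $L$-Lipschitz function multiplies $\mathfrak R$ by at most $L$ (Mohri et al., 2018).
- **(F3)** Suppose that a binary class has $k$ real parameters, and that its value on each example is determined by the signs of $s$ polynomials of degree at most $r$ in these parameters. Then its VC dimension is $O(k\log(2rs))$. This follows from Warren's bound on sign patterns (Goldberg & Jerrum, 1995).

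An **alarm of dimension $d\ge1$** for $K$ is a random function $A_\omega(e,y)\in\{0,1\}$ with the following properties.

- **(a)** If $e\in K$, then $\Pr_\omega[A_\omega(e,y)=1]\le1/5$.
- **(b)** If $e_j-e_y\ge2$ for some $j\ne y$, then $\Pr_\omega[A_\omega(e,y)=1]\ge2/5$.
- **(c)** For each $\omega$, the class $\{z\mapsto A_\omega(e(W,z),y):W\in\mathbb R^{q\times m}\}$ has VC dimension at most $d$.

**Lemma 1.** *If $K$ has an alarm of dimension $d$, then for every $P$, with probability at least $1-\delta$, all $W$ satisfy*
$$R(W)\le\frac1n\sum_{i=1}^n\mathbb I\big(e(W,z_i)\notin K\big)+C\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Let $\pi_W(z)=\mathbb E_\omega A_\omega(e(W,z),y)$. Moving $\mathbb E_\omega$ outside the supremum over $W$ and using (c) and (F1), we see that $\{\pi_W\}$ has Rademacher complexity at most $C\sqrt{d/n}$. Let $g(t)=\min\{1,\max\{0,5t-1\}\}$. By (1), (a) and (b),
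$$\mathbb I(W\text{ errs on }z)\le g(\pi_W(z))\le\mathbb I(e(W,z)\notin K).$$
Apply (F2). ∎

**Lemma 2.** *If $K$ has an alarm of dimension $d$, then the voting learner needs $O(\mathcal N(d))$ examples.*

*Proof.* We adapt the induction of Hanneke (2016). By Lemma 1, there is an absolute $C_0\ge1$ such that, for any distribution and any $n\ge C_0(d+\log(1/\delta))$, all models that fit the sample have $R\le1/400$ with probability at least $1-\delta$. Put $C_1=3200C_0$.

Let $f(z)$ be the fraction of models in $\mathrm{Vote}(S;U)$ that err on $z$. The plurality is correct when $f<1/2$. We claim that for every fixed $U$ fitted by $W^*$ and every $\delta$, with probability at least $1-\delta$ over $S\sim P^n$,
$$P(f\ge1/2)\le C_1B,\qquad B=(d+\log(1/\delta))/n.$$
This is trivial for $n=1$. For larger $n$, let $f_i$ be the fraction for branch $i$, and let $E_i=\{f_i\ge1/2\}$. Note that $d+\log(9/\delta)\le4nB$. Conditioning on $S_1,S_2,S_3$, the induction hypothesis gives $P(E_i)\le16C_1B$, except with probability $\delta/9$.

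The set $E_i$ is independent of $S_i$. Suppose that $P(E_i)\ge128C_0B$. By Chernoff's bound, $S_i$ has at least $C_0(d+\log(9/\delta))$ points in $E_i$, except with probability $\delta/9$. These points are drawn from $P(\cdot\mid E_i)$. So, except with a further probability $\delta/9$, all models that fit $S_i$ have conditional error at most $1/400$ on $E_i$. Whether or not $P(E_i)\ge128C_0B$, every model $W$ that fits $S_i$ then satisfies
$$P(E_i\cap\{W\text{ errs}\})\le\max\{128C_0,\ 16C_1/400\}B=C_1B/25.$$

If $f\ge1/2$, then $f_i\ge1/2$ and $f_j\ge1/4$ for some $i\ne j$. All models in branch $j$ fit $S_i$. Hence, with probability at least $1-\delta$,
$$P(f\ge1/2)\le4\sum_{i\ne j}\mathbb E[f_j\,\mathbb I(E_i)]\le\tfrac{24}{25}C_1B.\qquad∎$$

A **sketch** with $b$ buckets consists of independent uniform hashes $h(j)\in[b]$ and signs $s_j\in\{\pm1\}$. It defines the linear map $(\Pi e)_c=\sum_{j:h(j)=c}s_je_j$. The vector $\Pi e(W,z)$ is an affine function of the $bq$ entries of $W\Pi^\top$.

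**Lemma 3.** *Every tolerance has an alarm of dimension $O(q\kappa\log^2m)$.*

*Proof.* Let $b=\lceil20\kappa\rceil$, and let $L$ be the least odd integer with $L\ge8\log(5m)$. Let $\hat e_j$ be the median of $s_j(\Pi e)_{h(j)}$ over $L$ independent sketches, and let $\hat e'$ be an independent copy of $\hat e$. The alarm fires if $\max_{j\ne y}\hat e'_j-\hat e_y\ge2$.

(a) Let $e\in K$ and $\tau=\tau(e)$. At most $\kappa$ entries exceed $\tau$ in absolute value, and the squares of the others sum to at most $\kappa\tau^2$. By a union bound and Chebyshev's inequality, one sketch misestimates a given $e_j$ by $\tau/2$ or more with probability at most $\kappa/b+4\kappa/b\le1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}\le1/(5m)$. So with probability at least $4/5$, all $j\ne y$ satisfy
$$\hat e'_j-\hat e_y<|e_j|+|e_y|+\tau\le2.$$

(b) The errors $\hat e'_j-e_j$ and $\hat e_y-e_y$ are independent and symmetric about zero. Their difference is nonnegative with probability at least $1/2$.

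(c) The alarm depends on $2Lbq$ parameters. It is determined by the signs of the $4(Lb)^2$ affine functions $\pm\zeta'\pm\zeta-2$, where $\zeta$ and $\zeta'$ range over the bucket values in the two families of sketches. Apply (F3) and $\kappa\le m+1$. ∎

**Lemma 4.** *If $1\le p\le2$ and $\Gamma<\infty$, then $K_{p,\gamma}$ has an alarm of dimension $O(q\Gamma)$.*

*Proof.* Let $r=200$, and take one sketch with $b=\lceil C\Gamma\rceil\ge5$ buckets. Put $\zeta=\Pi e$. The alarm fires if
$$|\zeta_{h(y)}|+\Big(\sum_{c\ne h(y)}\zeta_c^{\,r}\Big)^{1/r}\ge2.$$
This is decided by a constant number of polynomials of degree at most $r$ in $bq$ parameters, which gives (c).

For (b), condition on hashes with $h(j)\ne h(y)$. Then $s_j\zeta_{h(j)}-s_y\zeta_{h(y)}$ is symmetric about $e_j-e_y\ge2$. The alarm thus fires with probability at least $(1-1/b)/2\ge2/5$.

For (a), let $e\in K_{p,\gamma}$, and let $j\ne y$ maximize $|e_j|$. Put
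$$\beta=|e_j|,\qquad u=2-|e_y|,\qquad t=u-\beta,$$
and let $v$ be $e$ with entries $y$ and $j$ set to zero. Convexity gives $|e_y|^p+\beta^p\ge2-pt$, so $\|v\|_p^p<pt-2\gamma$. Consequently
$$t>\gamma,\qquad t^{1-p}\le\Gamma,\qquad\|v\|_p^p\le2t.$$
Also $u>2-2^{1/p}\ge(p-1)/2$, which gives $u^{p-1}\ge1/3$. Therefore $\|v\|_p^p\le6tu^{p-1}\le6u^p$.

Let $Q=u^r-\beta^r=t\sum_{i=0}^{r-1}u^i\beta^{r-1-i}$. Then $Q\ge tu^{r-1}$ and $Q\ge(r-1)tu\beta^{r-2}$. Since $\|v\|_\infty\le\beta\le u$ and $p\le2$,
$$\|v\|_r^r\le6tu^{p-1}\beta^{r-p}\le\frac{6Q}{r-1},\qquad \|v\|_2^r\le\|v\|_p^r\le6tu^{p-1}(6u)^{r-p}\le6^rQ.$$

Expand $\mathbb E\|\Pi v\|_r^r$. The terms with a single index sum to $\|v\|_r^r$. Every other nonzero term is positive and requires a collision between distinct indices. By Khintchine's inequality,
$$\mathbb E\|\Pi v\|_r^r\le\|v\|_r^r+b^{-1}r^{r/2}\|v\|_2^r.$$
Markov's inequality now gives
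$$\Pr\big[\|\Pi v\|_r^r\ge Q/2\big]\le12/199+2(6\sqrt r)^r/b.$$

Next, let $\nu=t/(4r)$. As $p\le2$, each bucket satisfies $\mathbb E|(\Pi v)_c|^p\le\|v\|_p^p/b$. Hence
$$\Pr\big[|(\Pi v)_c|>\nu\big]\le32r^2\Gamma/b.$$
The hashes $h(y)$ and $h(j)$ are independent of $\Pi v$. For a large enough $C$, the following therefore all hold with probability at least $4/5$:
$$h(y)\ne h(j),\qquad |(\Pi v)_{h(y)}|\le\nu,\qquad |(\Pi v)_{h(j)}|\le\nu,\qquad \|\Pi v\|_r^r<Q/2.$$
On this event $|\zeta_{h(y)}|\le2-u+\nu$. Using $r\nu u^{r-1}\le Q/4$ twice,
$$\sum_{c\ne h(y)}\zeta_c^{\,r}<(\beta+\nu)^r+\frac Q2\le\beta^r+\frac{3Q}4=u^r-\frac Q4\le(u-\nu)^r.$$
So the alarm does not fire. ∎

Lemmas 2 and 3 prove the upper bound of Theorem 1. Lemmas 2 and 4 give the bound $O(\mathcal N(q\Gamma))$ for $p\le2$ in Theorem 3.

## B. Upper Bounds by Selection

**Lemma 5** (after Bousquet et al., 2020). *Suppose that, on every finite sample fitted by some model, each highest-scoring $M$-tuple $S$ yields a model $W_S$ with no error on the sample. Then the selection learner needs $O(\mathcal N(M))$ examples.*

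*Proof.* Split the sample into $2M$ equal blocks. The selected tuple lies in a union of $M$ blocks, and it is also the tuple selected from that union alone. Its model makes no error on the other $n/2$ examples. A union bound over the at most $4^M$ unions gives $\Pr[R>\epsilon]\le4^Me^{-\epsilon n/2}$. ∎

**Upper bound of Proposition 1.** Let $\Psi(S)$ be the minimum of $\|W\|_F^2$ subject to $(w_y-w_j)\cdot x\ge1$ for all examples in $S$ and all $j\ne y$. Let $W_S$ be the unique minimizer. A multiple of $W^*$ is feasible.

By the optimality conditions and Carathéodory's theorem for cones, some $mq$ examples give the same minimum as the whole sample. By uniqueness, every highest-scoring $mq$-tuple gives the same model as the whole sample. Apply Lemma 5. ∎

**Lemma 6.** *Let $p>2$, $\gamma>0$, $2\le r\le p$, $r'=r/(r-1)$ and $0<\eta\le1$. Suppose that a differentiable function $\phi$ satisfies the following.*

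1. *$\phi(t)\ge|t|^p$ for all $t$, and $\sum_j\phi(e_j)\le2-\gamma$ for all $e\in K_{p,\gamma}$.*
2. *$\phi(a+t)\ge\phi(a)+\phi'(a)t+\eta|t|^r$ for all $a,t$.*
3. *$|\phi'(t)|^{r'}\le2p^2\phi(t)$ whenever $\phi(t)\le2$.*

*Then $n_{K_{p,\gamma}}=O(\mathcal N(M))$, where $M=\lceil\eta^{-1}q^{r/2}(64p^2/\gamma)^{r-1}\rceil$.*

*Proof.* For an example $z_k$, put $\bar x_k=2x_k/\alpha_k$ and $\ell_k(W)=\sum_j\phi(e_j(W,z_k))$. For a tuple $S$, put
$$\Sigma_S=\sum_{k\in S}\bar x_k\bar x_k^\top,\qquad F(S)=\min_W\sum_{k\in S}\ell_k(W).$$
Let $W_S$ be the unique minimizer whose columns lie in the span of the features in $S$. Note that $M\ge256q/\gamma$, and set $\mu=\gamma M/(16q)\ge16$.

Score tuples first by the rank of $\Sigma_S$, and then by
$$\Psi(S)=F(S)+\mu\log\det\Sigma_S,$$
with the determinant taken on the range of $\Sigma_S$. A highest-scoring tuple $S$ spans the same space as the whole sample. We work in that space from now on.

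*A stability inequality.* Let $\xi=(q^{r/2}/(\eta M))^{1/(r-1)}$, so that $\xi\le\gamma/(64p^2)$. Take any spanning $M$-tuple $U$ and any vector $\bar x$, and put $\theta=\bar x^\top\Sigma_U^{-1}\bar x$. For all vectors $w$ and scalars $g$, we claim that
$$g\,(w\cdot\bar x)-\eta\sum_{k\in U}|w\cdot\bar x_k|^r\le\xi\,(1+\theta M/q)\,|g|^{r'}.\tag{3}$$
Indeed, the Cauchy–Schwarz and Hölder inequalities give
$$|w\cdot\bar x|^r\le s\,\eta\sum_{k\in U}|w\cdot\bar x_k|^r,\qquad s=\frac{(\theta M)^{r/2}}{\eta M}.$$
Moreover $gt-|t|^r/s\le s^{1/(r-1)}|g|^{r'}$ for all $t$, and $s^{1/(r-1)}=\xi(\theta M/q)^{r/(2r-2)}$. The last exponent is at most 1, which proves (3).

Suppose now that $W_S$ errs on a sample point $z_i$. Let $T$ be $S$ with $z_i$ appended. We find an $M$-tuple in $T$ that scores higher than $S$.

*Adding $z_i$.* By (1), the residual $e=e(W_S,z_i)$ has $e_j-e_y\ge2$ for some $j\ne y$. Since $|t|^p\ge1+p(t-1)$ for all real $t$, every matrix $\Delta$ with columns $\Delta_1,\dots,\Delta_m$ satisfies
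$$\ell_i(W_S+\Delta)\ge2+p(\Delta_j-\Delta_y)\cdot\bar x_i.$$
By condition 2 and the optimality of $W_S$,
$$\sum_{k\in S}\ell_k(W_S+\Delta)\ge F(S)+\eta\sum_{l=1}^m\sum_{k\in S}|\Delta_l\cdot\bar x_k|^r.$$
Let $\theta=\bar x_i^\top\Sigma_S^{-1}\bar x_i$. Applying (3) to columns $j$ and $y$ gives
$$F(T)-F(S)\ge2-\tfrac{\gamma}{32}(1+\theta M/q).$$
Also $F(T)\ge F(S)$, and the log-determinant increases by $\log(1+\theta)$. If $\theta\le1$, then $\mu\log(1+\theta)\ge\mu\theta/2=\frac{\gamma}{32}\theta M/q$. If $\theta>1$, then $\mu\log(1+\theta)\ge2$. In both cases,
$$\Psi(T)\ge\Psi(S)+2-\gamma/32.\tag{4}$$

*Removing a point.* For $k\in T$, put
$$\ell_k=\ell_k(W_T),\qquad \theta_k=\bar x_k^\top\Sigma_T^{-1}\bar x_k,\qquad \lambda_k=\theta_kM/q.$$
Comparison with $W^*$ shows that the average of $\ell_k$ is at most $2-\gamma$. Since $\sum_k\theta_k\le q$, the average of $\lambda_k$ is at most 1. So some $k$ satisfies
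$$\ell_k+\gamma\lambda_k/4\le2-3\gamma/4.$$
For this $k$, we have $\lambda_k\le8/\gamma$, and so $\theta_k\le1/2$. The tuple $U$ obtained by removing $z_k$ from $T$ therefore still spans. Both $\bar x_k^\top\Sigma_U^{-1}\bar x_k=\theta_k/(1-\theta_k)$ and the decrease $-\log(1-\theta_k)$ of the log-determinant are at most $2\theta_k$.

At $W_T$, the gradient of the loss on $U$ equals $-\nabla\ell_k(W_T)$. Apply condition 2, then (3) to each column, and then condition 3, which is available because $\ell_k\le2$. This gives
$$F(U)\ge F(T)-\ell_k-\xi(1+2\lambda_k)\sum_j\big|\phi'(e_j(W_T,z_k))\big|^{r'}\ge F(T)-\ell_k-\tfrac{\gamma}{16}(1+2\lambda_k).$$
Since $2\mu\theta_k=\gamma\lambda_k/8$,
$$\Psi(T)-\Psi(U)\le\ell_k+\frac{\gamma\lambda_k}{4}+\frac{\gamma}{16}\le2-\frac{11\gamma}{16}.$$
Together with (4), this gives $\Psi(U)>\Psi(S)$, a contradiction. Lemma 5 completes the proof. ∎

**Upper bounds of Theorem 3 for $p>2$.** Assume $\gamma>0$, since otherwise $m_{\rm eff}=m$. We apply Lemma 6 twice.

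First, take $\phi(t)=|t|^p$, $r=p$ and $\eta=2^{-p}$. Conditions 1 and 3 are immediate. Condition 2 follows from Clarkson's inequality
$$|a+t|^p+|a|^p\ge2|a+t/2|^p+2|t/2|^p$$
and the tangent bound at $a$. This gives $M=O_p(q^{p/2}\Gamma)$.

Second, put $t_0=(\gamma/(pm))^{1/p}$, and take $r=2$, $\eta=t_0^{p-2}$ and
$$\phi(t)=\begin{cases}\frac p2\,t_0^{p-2}\,t^2,&|t|\le t_0,\\[2pt] |t|^p+(\frac p2-1)\,t_0^p,&|t|>t_0.\end{cases}$$
Then $0\le\phi(t)-|t|^p\le\gamma/(2m)$, which gives condition 1. The function $\phi'$ is continuous and has slope at least $p\eta$, which gives condition 2. For condition 3, we have $\phi'^2=2p\eta\phi$ when $|t|\le t_0$. Otherwise $\phi'^2\le p^2|t|^{p-2}\phi\le2p^2\phi$, provided that $\phi\le2$. This gives
$$M=O_p\big(q\gamma^{-1}(m/\gamma)^{1-2/p}\big)=O_p\big(qm^{1-2/p}\Gamma^{2/p}\big).$$

Proposition 1 supplies the term $m$ for every $p$. All the upper bounds are now proved. ∎

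## C. Lower Bounds

Learning an arbitrary binary function on $N\ge2$ points requires $\Omega(\mathcal N(N))$ examples (Ehrenfeucht et al., 1989). Take the points to be the standard basis of $\mathbb R^q$, and concentrate each $D$ on label 1 or label 2. A linear model fits these examples exactly, and $0\in K$. So for every tolerance,
$$n_K=\Omega(\mathcal N(q)).\tag{5}$$

**Lemma 7.** *Let $1\le G\le m/2$, $1\le k\le q-2$ and $0<t\le1$, and let $v_1,\dots,v_G\in\mathbb R^k$ be unit vectors. Suppose that, for each $g$, the tolerance $K$ contains the vector consisting of two entries $1-t$, two entries $t\langle v_g,v_{g'}\rangle$ for each $g'\ne g$, and zeros. Then $n_K=\Omega(\mathcal N(Gq/k))$.*

*Proof.* Let $B=\lfloor(q-2)/k\rfloor\ge q/(6k)$, and let $\mathbf 1_1,\dots,\mathbf 1_B$ be the standard basis of $\mathbb R^B$. Choose distinct unit vectors $c_1,\dots,c_G$ in the open positive quadrant of $\mathbb R^2$. Choose $a\in(0,1/2)$ such that
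$$a\le\langle c_g,c_{g'}\rangle<1-2a\qquad\text{for all }g\ne g'.$$
Name $2G$ of the labels $(g,+)$ and $(g,-)$. All other labels have degree zero and weight zero.

For $g\in[G]$ and $l\in[B]$, let $x_{g,l}=(c_g,\ v_g\otimes\mathbf 1_l)$, padded with zeros. Given signs $\sigma_{g,l}\in\{\pm1\}$, define the degrees at $x_{g,l}$ by
$$D_{(g,\pm)}=1\pm a\sigma_{g,l},\qquad D_{(g',\pm)}=\langle c_g,c_{g'}\rangle\quad(g'\ne g).$$
The optimal label is $(g,\sigma_{g,l})$, and the margin is $2a$. Define the weights
$$w_{(g,\pm)}=\Big(c_g,\ \pm at\sum_l\sigma_{g,l}\,v_g\otimes\mathbf 1_l\Big).$$
At $x_{g,l}$, the residual equals $\pm(t-1)\sigma_{g,l}$ on the labels $(g,\pm)$. It equals $\pm t\sigma_{g',l}\langle v_g,v_{g'}\rangle$ on the labels $(g',\pm)$ with $g'\neq g$. By hypothesis and symmetry, it lies in $K$.

Finally, divide both $x_{g,l}$ and its degrees by $2\sum_{g'}\langle c_g,c_{g'}\rangle$. This factor does not depend on $\sigma$. It turns $D$ into a probability vector and leaves the residual unchanged.

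Every distribution on these $GB$ examples is $K$-realizable, and the example at $x_{g,l}$ depends on $\sigma$ only through $\sigma_{g,l}$. A learner for $K$ therefore learns an arbitrary binary function on $GB$ points. If $GB=1$, use (5) instead. ∎

**Lower bound of Proposition 1.** In the construction above, take $G=\lfloor m/2\rfloor$, $k=t=1$ and $v_g=1$, but define $D=W^\top x$. Before normalization, the degrees of the labels $(g',\pm)$ with $g'\ne g$ lie in $[0,1-a)$. The sum of all degrees is unchanged. So the two highest labels and their degrees still depend only on $\sigma_{g,l}$, and the same reduction applies. ∎

**Lower bound of Theorem 1.** If $\kappa<90\log^2m$, use (5). Otherwise, choose $e\in K$ whose sum in Definition 2 is at least $\kappa-2$. Put $\tau=\tau(e)$, and let
$$\rho_i=\min\{1,\ |e|_{(i+2)}/\tau\},\qquad 1\le i\le m-2.$$
Then $\sum_i\rho_i^2\ge\kappa-4\ge\kappa/2$. Since $\sum_{i\le m}1/i\le3\log m$, some $i$ satisfies $i\rho_i^2\ge\kappa/(6\log m)$.

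Take $t=\tau/2$, $G=\lfloor i/2\rfloor+1$ and $k=\lceil4\rho_i^{-2}\log m\rceil$. Using $q\ge m$,
$$k\le\frac{30\,i\log^2m}{\kappa}\le\frac m3\le q-2.$$
Draw $v_1,\dots,v_G$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, each pair has $|\langle v_g,v_{g'}\rangle|>\rho_i$ with probability at most $2/m^2$. So some choice has $|\langle v_g,v_{g'}\rangle|\le\rho_i$ for all pairs.

Since $2(G-1)\le i$ and $t\rho_i\le|e|_{(i+2)}$, the vectors required by Lemma 7 arise by shrinking the entries of (2). They thus lie in $K$. Finally,
$$Gq/k\ge q\kappa/(60\log^2m).\qquad∎$$

**Proof of Theorem 2.** By symmetry and homogeneity, the gradient of the norm at $e^\circ$ is $\frac12\|e^\circ\|\,e^\circ$. Hence, as $t\downarrow0$,
$$\|(1-t,1-t,t,\dots,t)\|=(1-t)\|e^\circ\|+o(t).$$
This vector lies in $K$ for small $t$. Apply Lemma 7 with $G=\lfloor m/2\rfloor$, $k=1$ and $v_g=1$. The upper bound is Proposition 1. ∎

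**Lower bound of Theorem 3.** The case $p=1$ is (5), and the case $p>1$, $\gamma=0$ is Theorem 2. So let $p>1$ and $\gamma>0$, and take $t=2\gamma$. Since $(1-t)^p\le1-t$, Lemma 7 applies as soon as
$$\sum_{g'\ne g}|\langle v_g,v_{g'}\rangle|^p<2^{-p}\,\Gamma\qquad\text{for every }g.\tag{6}$$

Fix $1\le k\le q-2$, and draw $2G$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. Khintchine's inequality gives $\mathbb E|\langle v,v'\rangle|^p\le(p/k)^{p/2}$. For some draw, the sums in (6) over these $2G$ vectors thus average at most $2G(p/k)^{p/2}$. At least $G$ of the vectors have sums at most twice that value, and we keep $G$ of them. So (6) can be met with
$$G=\big\lfloor\min\{m/2,\ c_p\Gamma k^{p/2}\}\big\rfloor,\qquad c_p=2^{-p-3}p^{-p/2}.$$
Using (5) when $G=0$, we conclude that
$$n_K=\Omega_p\Big(\mathcal N\Big(\frac qk\min\{m,\ \Gamma k^{p/2}\}\Big)\Big)\qquad\text{for every }1\le k\le q-2.$$

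For $p\le2$, take $k=1$, and note that $c_p\ge1/64$. For $p>2$, let $k^*=(m/\Gamma)^{2/p}$.

- If $k^*\le1$, then $k=1$ gives the term $qm$.
- If $1<k^*<q-2$, then $k=\lceil k^*\rceil$ gives at least $\frac12qm^{1-2/p}\Gamma^{2/p}$.
- Otherwise, $k=q-2$ gives at least $3^{1-p/2}q^{p/2}\Gamma$.

Each of these is $\Omega_p(q\,m_{\rm eff})$. ∎
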